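# When Is Multi-Group Quadratic Discriminant Analysis via Projection the Bayes Rule?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-group quadratic discriminant analysis (MGQDA) classifies observations from $G$ groups after projecting them onto $G(G-1)$ group-specific Fisher directions. These directions are built from mean differences and do not target the quadratic part of the Bayes rule. Existing theory compares the fitted classifier with its population version, and leaves open whether that version is optimal.

We show that, with enough groups, it is exactly the Bayes rule. We introduce an index $\rho$ that counts the directions of covariance heterogeneity per contrast between groups. For $G\ge 8$, MGQDA attains the Bayes risk for almost all means whenever $\rho<G/2+2-1/(G-1)$, and this threshold is exact. Above it, we bound the number of missed directions and give nearly matching examples. If each group has $k$ latent factors of its own and the dimension is large, optimality holds for almost all means precisely when $G\ge k+2$. We also prove a dimension-free stability bound and Bayes consistency of the penalized estimator.

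## 1 Introduction

Discriminant analysis often begins by reducing dimension. For normal groups with a common covariance matrix, Fisher's $G-1$ directions retain all information about the group label. For unequal covariance matrices, the smallest subspace with this property is also known (Peters et al., 1978; Cook and Forzani, 2009). However, it involves the full differences between precision matrices, which are hard to estimate when there are many predictors.

Several methods therefore apply quadratic discriminant analysis (QDA) in a smaller subspace. Wu and Hao (2022) optimize a single direction, and Reboredo et al. (2016) bound the number of designed measurements needed for low-rank groups at low noise. Gaynanova and Wang (2019) use the Fisher direction of each of two groups. They show that this reproduces the linear part of the Bayes rule, while the quadratic part generally differs. Wang and Wang (2026) extend the construction to $G$ groups, under the name MGQDA, and study variable selection and convergence to the population projected rule. To our knowledge, it has not been asked when this population rule is the Bayes rule.

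We find that the number of groups governs the answer. MGQDA applies every precision matrix to every mean difference, so the mean of a third group helps to reveal how the first two covariance matrices differ. A count of dimensions shows that such a scheme can find at most $G-1$ directions per contrast. We prove that about half of this capacity is always usable, whatever the covariance structure, and we determine the exact threshold for $G\ge8$. The full capacity is usable for common principal components and for independent group-specific factors.

Our analysis draws on ideas from outside statistics. The mean differences act like the test vectors of a randomized range finder (Halko et al., 2011), shared among several matrices. The dual problem is to identify a member of a linear family of matrices from matrix–vector products (Halikias and Townsend, 2024; Amsel et al., 2025). Lemma 1 below combines the rank perturbation argument of Flanders (1962) with the stationarity argument of Ådlandsvik (1988), Nenashev (2017), and Blomenhofer and Casarotti (2023). The last two papers show, under an irreducible group action, that $w/k+k$ generic members of a family of $k$-dimensional subspaces fill a $w$-dimensional space. That bound does not help here, because the number of subspaces and their dimension are both $G-1$. Our threshold needs no group action, and its exact value comes from a further argument that uses the symmetry of covariance matrices (Lemma 2).

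Section 2 reviews MGQDA and defines the index. Section 3 states the main results, Section 4 treats four covariance models, and Section 5 discusses limitations. All proofs are in the Appendix.

We use the following notation. For a matrix $A$, $\mathrm{col}(A)$ is its column space, and $\|A\|_2$ and $\|A\|_F$ are its operator and Frobenius norms. We write $A\preceq B$ if $B-A$ is positive semidefinite, and TV for total variation distance. "Almost all" refers to Lebesgue measure.

## 2 Methodology

Let $(X,Y)$ take values in $\mathbb R^p\times\{1,\dots,G\}$, where $G\ge2$. Group $g$ has probability $\pi_g>0$, mean $\mu_g$, covariance matrix $\Sigma_g\succ0$, and precision matrix $P_g=\Sigma_g^{-1}$. The risk of a rule $h$ is $R(h)=\Pr\{h(X)\ne Y\}$, and $R^*$ is the Bayes risk.

### 2.1 Background and Motivation

The between-group covariance matrix factors as $\Gamma\Gamma^\top$, where the columns of $\Gamma$ are (Gaynanova et al., 2016)

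$$
\Gamma_r=\frac{\sqrt{\pi_{r+1}}\sum_{i\le r}\pi_i(\mu_i-\mu_{r+1})}{\sqrt{(\sum_{i\le r}\pi_i)(\sum_{i\le r+1}\pi_i)}},\qquad r=1,\dots,G-1 .
$$

They span $\mathcal M=\mathrm{span}\{\mu_g-\mu_1\}$. The MGQDA basis is $\Theta=[\Theta_1,\dots,\Theta_G]$, with

$$
\Theta_g=(\Sigma_g+\Gamma\Gamma^\top)^{-1}\Gamma=P_g\Gamma(I+\Gamma^\top P_g\Gamma)^{-1}.
$$

The population rule $h_\Theta$ applies QDA to the projection of $X$ onto $\mathcal V=\mathrm{col}(\Theta)=\sum_gP_g\mathcal M$. This subspace does not depend on the priors. We call MGQDA *lossless* if $R(h_\Theta)=R^*$ for every choice of priors.

Let $\mathcal H=\{c\in\mathbb R^G:\sum_gc_g=0\}$ be the space of contrasts, and put $D_c=\sum_gc_gP_g$. Define

$$
\mathcal W=\sum_{c\in\mathcal H}\mathrm{col}(D_c),\qquad w=\dim\mathcal W,\qquad \mathcal C=P_1\mathcal M+\mathcal W .
$$

Here $\mathcal W$ contains the directions of covariance heterogeneity, and $\mathcal C$ is the classical minimal sufficient subspace. Since $\mathcal V\subseteq\mathcal C$, the number of directions that MGQDA misses is $\ell=\dim\mathcal C-\dim\mathcal V$. We study it through

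$$
N(\mathcal M)=\{z\in\mathcal W:\ x^\top D_cz=0\ \text{ for all }x\in\mathcal M,\ c\in\mathcal H\}.
$$

**Proposition 2.1.** *For normal groups, MGQDA is lossless if and only if $\ell=0$. Moreover, $\ell\le\dim N(\mathcal M)$, with equality for almost all means if $p\ge w+G-1$.*

### 2.2 Proposed Index

For a subspace $\mathcal E\subseteq\mathcal H$, let $w(\mathcal E)=\dim\sum_{c\in\mathcal E}\mathrm{col}(D_c)$. We define the *heterogeneity index*

$$
\rho=\max_{\mathcal E\subsetneq\mathcal H}\ \frac{w-w(\mathcal E)}{G-1-\dim\mathcal E}. \tag{1}
$$

The ratio is the number of directions not accounted for by the contrasts in $\mathcal E$, divided by the number of remaining contrasts. The index does not involve the means and is invariant under invertible linear transformations of $X$. Taking $\mathcal E=0$, and completing a general $\mathcal E$ by contrasts with group 1, gives

$$
\frac{w}{G-1}\le\rho\le\max_g\,\mathrm{rank}(\Sigma_g-\Sigma_1).
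$$

A dual form is useful. For a subspace $Z\subseteq\mathcal W$, let $\mathcal E(Z)=\{c\in\mathcal H:D_cZ=0\}$, and let $e(Z)$ be its codimension in $\mathcal H$. Each $D_c$ is symmetric, so the vectors of $\mathcal W$ annihilated by all contrasts in $\mathcal E$ form a space of dimension $w-w(\mathcal E)$. Hence, if $w>0$,

$$
\rho=\max_{0\ne Z\subseteq\mathcal W}\frac{\dim Z}{e(Z)}. \tag{2}
$$

### 2.3 Sparse Estimation

Given $n$ independent observations, form $\bar X_g$, $\widehat\Sigma_g$, $n_g/n$ and $\widehat\Gamma$. The estimator $\widehat\Omega=[\widehat\Omega_1,\dots,\widehat\Omega_G]$ of Wang and Wang (2026) minimizes

$$
\frac12\sum_g\Big\{\mathrm{tr}(\Omega_g^\top\widehat\Sigma_g\Omega_g)+\|\widehat\Gamma^\top\Omega_g-I\|_F^2\Big\}+\lambda\sum_{j=1}^p\Big\{\alpha\|\omega_j\|_2+\frac{1-\alpha}{\sqrt G}\sum_g\|\omega_{jg}\|_2\Big\}, \tag{3}
$$

where $\alpha\in(0,1]$, and $\omega_j$ and $\omega_{jg}$ are the $j$th rows of $\Omega$ and $\Omega_g$. The rule $\hat h$ is plug-in QDA for $\widehat\Omega^\top X$, computed with pseudoinverses and pseudodeterminants when necessary.

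## 3 Theoretical Results

We use the following assumptions.

- **(A1) Normality:** $X\mid Y=g\sim\mathcal N(\mu_g,\Sigma_g)$ for each $g$.
- **(A2) Bounded parameters:** For some $\kappa$ and all $g,h$, we have $\kappa^{-1}I\preceq\Sigma_g\preceq\kappa I$, $\|\mu_g-\mu_h\|_2\le\kappa$ and $\pi_g\ge\kappa^{-1}$.
- **(A3) Sparsity:** $\Theta\ne0$ has at most $s$ nonzero rows. Its smallest nonzero singular value is $\eta$.

Assumption (A1) is in force throughout. Assumptions (A2) and (A3) are needed only for the sample rule, and (A3) allows $\Theta$ to be rank deficient. Put

$$
\rho_G=\frac G2+2-\frac1{G-1}.
$$

**Theorem 1.** *Fix arbitrary covariance matrices $\Sigma_1,\dots,\Sigma_G$. The following hold for almost all $(\mu_1,\dots,\mu_G)$.*

*(a) If $\rho<G/2+1$, or if $G\ge8$ and $\rho<\rho_G$, then MGQDA is lossless.*

*(b) If $\rho\le\min\{G-1,\ G/2+b\}$ for an integer $b\ge1$, then $\ell\le\binom{b+1}2$.*

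*(c) If $\rho>G-1$ and $p\ge w+G-1$, then MGQDA is not lossless.*

Part (a) requires no separation of the means and no restriction on $p$. For $G\le3$ and $p\ge w+G-1$, parts (a) and (c) together show that $\rho\le G-1$ is necessary and sufficient. One might expect this counting condition to suffice for every $G$. The next result shows that it does not.

**Theorem 2.** *Let $G\ge3$ and $1\le b\le G-2$. For all sufficiently large $p$, there are covariance matrices with $\rho=\rho_G+b-1$ such that $\ell\ge\binom{b+1}2$ for almost all means.*

Taking $b=1$ shows that, for $G\ge8$, the number $\rho_G$ is exactly the smallest index at which MGQDA can fail on a set of means of positive measure. Larger values of $b$ show that Theorem 1(b) is sharp up to a shift of less than one in $\rho$. Between the two thresholds, the worst-case number of missed directions is therefore about $(\rho-G/2)^2/2$.

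When the groups play symmetric roles, the index need not be computed. Call the covariance matrices *exchangeable* if, for each permutation $\varsigma$ of the labels, some orthogonal $O$ satisfies $O\Sigma_gO^\top=\Sigma_{\varsigma(g)}$ for all $g$.

**Theorem 3.** *Let $G\ge8$. If the covariance matrices are exchangeable and*

$$
w\le (G-1)(G+4)/2,
$$

*then MGQDA is lossless for almost all means. There are exchangeable covariance matrices with $w=(G-1)(G+4)/2+1$ for which it fails to be lossless for almost all means.*

**Remark 1.** Some exceptional set of means is unavoidable, since $N(\mathcal M)=\mathcal W$ when $\mathcal M\perp\mathcal W$. However, $N(\mathcal M)$ depends only on the projections of the means onto $\mathcal W$, so the positive results also cover sparse models. Suppose that $\mathcal W$ is supported on a set $S$ of variables and that $\mu_g=\Sigma_1\beta_g$, with each $\beta_g$ supported on $S$. Then $\Theta$ is supported on $S$, and the positive results hold for almost all such $(\beta_1,\dots,\beta_G)$.

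The index is defined through ranks, so we next give a version that tolerates perturbations. Let

$$
\bar P=\sum_g\pi_gP_g,\qquad \Delta_g=\sqrt{\pi_g}\,(P_g-\bar P),\qquad K=\sum_g\Delta_g^2,\qquad \sigma^2=\max_g\|\Sigma_g\|_2 .
$$

For $t>0$, let $H_t$ be the $G\times G$ matrix with entries $\mathrm{tr}\{\Delta_g(K+tI)^{-1}\Delta_h\}$. Put $w_t=\mathrm{tr}(H_t)$ and $\rho_t=\|H_t\|_2$. These are analogues of $w$ and $\rho$ based on ridge leverage (Alaoui and Mahoney, 2015).

**Theorem 4.** *Let the means be independent $\mathcal N(0,\tau^2I)$ vectors, for any $\tau>0$. For each $t>0$, with probability at least $1-8w_t\exp\{-(G-1)/(16\rho_t+2)\}$,*

$$
R(h_\Theta)-R^*\le6\sigma^2\sqrt{t\,w_t}.
$$

To interpret the bound, let $T_q$ be the sum of the eigenvalues of $K$ beyond the $q$ largest. This is the least squared error with which a $q$-dimensional subspace can approximate the columns of all the $\Delta_g$. If $T_q>0$, the choice $t=T_q/q$ gives $w_t\le2q$ and an excess risk of at most $6\sigma^2\sqrt{2T_q}$.

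Since $\rho_t\le w_t$, this holds with probability tending to one as $G\to\infty$ for $q$ up to a small multiple of $G/\log G$. With exchangeable covariance matrices and equal priors, $H_t$ is a multiple of the projection onto $\mathcal H$. Then $\rho_t=w_t/(G-1)$, and $q$ may be a small multiple of $G^2/\log G$.

Finally, we consider the estimator. Write $L=\log\max(p,n)$ and $\epsilon=\sqrt{sL/n}$.

**Theorem 5.** *Assume (A1)–(A3), and let $\lambda=A\sqrt{L/n}$ with $A\ge A_0(G,\kappa,\alpha)$. There are constants $c_0,C>0$, depending only on $(G,\kappa,\alpha,A)$, such that if $\epsilon\le c_0\eta$, then with probability at least $1-Ce^{-L}$ every minimizer of (3) satisfies*

$$
R(\hat h)\le R(h_\Theta)+C\epsilon/\eta .
$$

**Corollary 1.** *Under these conditions, if MGQDA is lossless, then $R(\hat h)-R^*\le C\epsilon/\eta$ with the same probability.*

Thus the existing procedure is Bayes consistent in lossless models when $sL/(n\eta^2)\to0$, without estimating any precision matrix. Theorem 3 of Wang and Wang (2026) concerns agreement with $h_\Theta$, under an irrepresentability condition and $s^2\log(ps^2)/n\to0$. Our comparison is one-sided, which allows $\widehat\Omega$ to contain spurious directions and removes the need for support recovery.

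## 4 Examples

### 4.1 Model Settings

Models 1 and 2 are standard covariance structures. Models 3 and 4 are the extremal cases for Theorems 2 and 3.

**Model 1 (group-specific factors):** $\Sigma_g=\Sigma_0+F_gF_g^\top$, where $\Sigma_0\succ0$ is arbitrary, $F_g$ has $k_g$ columns, and $[F_1,\dots,F_G]$ has full column rank.

**Model 2 (common principal components):** The matrices $\Sigma_g$ commute.

For the remaining models, let $U$ and $Q$ be the spaces of linear and quadratic forms in variables $\xi_1,\dots,\xi_q$. Embed $U\oplus Q$ in $\mathbb R^p$ with the monomials as coordinate vectors, and take $p\ge\dim(U\oplus Q)+G-1$. For $f\in U$, let $A_f$ map $u\in U$ to $fu\in Q$ and vanish on $U^\perp$. Put $B_f=(A_f+A_f^\top)/2$, so that $\|B_{\xi_g}\|_2=1/2$.

**Model 3:** Take $q=G-1+b$. Let $P_g=I+B_{\xi_g}$ for $g\le G-2$, let $P_{G-1}=I+\Pi_U$, and let $P_G=I$. Here $\Pi_U$ is the orthogonal projection onto $U$.

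**Model 4:** Take $q=G$ and $P_g=I+B_{\xi_g}$ for all $g$. In group $g$, the only dependent predictors are the $G$ disjoint pairs indexed by $(\xi_h,\ \xi_g\xi_h)$.

### 4.2 Results

**Proposition 4.1.** *In Model 1, MGQDA is lossless for almost all means if $\max_gk_g\le G-1$ and $\sum_gk_g\le(G-1)^2$. In Model 2, it is lossless for almost all means if $\rho\le G-1$. In both models, these conditions are also necessary when $p\ge w+G-1$.*

With $k$ factors in every group, the condition becomes $G\ge k+2$. For example, ten groups suffice to recover eighty group-specific factors, for arbitrary $\Sigma_0$ and however large $p$ is. Model 2 shows that the bound $G-1$ in Theorem 1(c) cannot be lowered.

Models 3 and 4 fail for a different reason. Any $G-1$ linear forms in $G$ variables have a nontrivial common zero, and all their multiples vanish there. This is the familiar fact that $G-1$ matrix–vector products do not determine a symmetric $G\times G$ matrix. Theorems 1 and 3 show that no other obstruction can appear earlier when $G\ge8$.

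## 5 Discussion

We have shown that adding groups can make MGQDA optimal, because each new mean gives information about the covariance differences among all the groups. Fisher's method has no counterpart to this effect, and neither does voting among two-group projection rules.

Several questions remain. For $4\le G\le7$, we place the threshold only between $G/2+1$ and $\rho_G$. We do not know whether the logarithmic loss in Theorem 4 is necessary. Finally, $\eta$ can be small when the mean differences are nearly orthogonal to $\mathcal W$, in which case Theorem 5 requires a large sample. We make no claim that its rate is minimax.

## Appendix

Throughout, $m=G-1$. We repeatedly use the fact that a matrix with polynomial entries attains its maximal rank almost everywhere.

### A.1 Proof of Proposition 2.1

Translate so that $\mu_1=0$, and let $f_g$ be the density of group $g$. The gradient of $\log(f_g/f_1)$ at $x$ is $(P_1-P_g)x+P_g\mu_g$, and these gradients span $\mathcal C$. If $\mathcal V=\mathcal C$, the Bayes rule is a function of $\Theta^\top X$. Since $h_\Theta$ is the best such function, it attains $R^*$.

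Otherwise, there are $g$ and points $x,x'$ with $x-x'\perp\mathcal V$ at which $f_g/f_1$ takes different values. Choose $\pi_1/\pi_g$ strictly between these values, and make the other priors sufficiently small. The Bayes decision is then uniquely $1$ near one point and uniquely $g$ near the other. The rule $h_\Theta$ is invariant under translation by $x-x'$, so $R(h_\Theta)>R^*$.

Let $\mathcal U=\sum_cD_c\mathcal M$, the orthogonal complement of $N(\mathcal M)$ in $\mathcal W$. Then $\mathcal V=P_1\mathcal M+\mathcal U$, and

$$
\ell=w-\dim(\mathcal W\cap\mathcal V)=w-\dim\{\mathcal U+(\mathcal W\cap P_1\mathcal M)\}.
$$

If $p\ge w+m$, then $\mathcal W\cap P_1\mathcal M=0$ for almost all means. ∎

### A.2 Auxiliary Lemmas

Let $\gamma_1,\gamma_2,\dots$ be independent $\mathcal N(0,I_p)$ vectors. For a subspace $N\subseteq\mathcal W$ and $x\in\mathbb R^p$, consider the bilinear form $(c,z)\mapsto x^\top D_cz$ on $\mathcal H\times N$. Denote its kernel in $\mathcal H$ by $\mathcal E(x;N)$ and its kernel in $N$ by $N[x]$. Then $\mathcal E(x;N)$ has codimension $\dim N-\dim N[x]$.

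Starting from a fixed subspace $N_0\subseteq\mathcal W$, define $N_j=N_{j-1}[\gamma_j]$. The space $N_j$ is a symmetric function of $\gamma_1,\dots,\gamma_j$, and its dimension is almost surely a constant $\nu_j$. Put $d_j=\nu_{j-1}-\nu_j$. No nonzero vector of $\mathcal W$ is annihilated by every $D_c$, so $d_{j+1}\ge1$ whenever $\nu_j\ge1$. If $N_0=\mathcal W$, then $\nu_m=\dim N(\mathcal M)$ for almost all means.

**Lemma 1.** *For $j\ge1$, almost surely $d_{j+1}\le e(N_j)\le d_j$. If $d_j=d_{j+1}$, then $\mathcal E(N_j)$ is almost surely equal to a fixed subspace.*

*Proof.* We claim that, almost surely,

$$
\mathcal E(\gamma_j;N_{j-1})\subseteq\mathcal E(N_j)\subseteq\mathcal E(\gamma_{j+1};N_j). \tag{4}
$$

The second inclusion is immediate. For the first, condition on $N_{j-1}$. The form associated with $\gamma_j$ almost surely has the maximal rank $d_j$ among all $x$. Suppose that $c$ and $z$ lie in its two kernels and that $y^\top D_cz\ne0$ for some $y$. Border a nonsingular $d_j\times d_j$ block of the form by $c$ and $z$. At $x=\gamma_j+uy$, the determinant of the bordered block is a nonzero multiple of $u$ plus $O(u^2)$, which contradicts maximality. Hence $D_cz=0$, proving (4). Taking codimensions gives the first assertion.

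If $d_j=d_{j+1}$, both inclusions are equalities. Let $N_j'=N_{j-1}[\gamma_{j+1}]$. Then

$$
\mathcal E(N_j')=\mathcal E(\gamma_{j+1};N_{j-1})\subseteq\mathcal E(\gamma_{j+1};N_j)=\mathcal E(N_j),
$$

and the two ends have the same dimension. Thus $\mathcal E(N_j)$ is almost surely unchanged when one of $\gamma_1,\dots,\gamma_j$ is replaced by an independent copy. Replacing each in turn shows that it equals an independent copy of itself, so it is almost surely constant. ∎

Suppose now that $\nu_m\ge1$ when $N_0=\mathcal W$. Let $Z$ be the smallest fixed subspace that contains $N_m$ almost surely. It exists because this property is preserved by finite intersections. Restart the sequence from $N_0=Z$, which leaves $N_m$ unchanged. From now on $d_j$ refers to the restarted sequence, and we write

$$
e=e(Z),\qquad r=d_m .
$$

**Lemma 2.** *(i) We have $\min(e,d_{m+1}+1)\le r\le e$ and*

$$
\dim Z\ \ge\ \nu_m+me-\binom{e-r+1}2\ \ge\ eG-\binom e2. \tag{5}
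$$

*(ii) If $e>\binom{r+1}2$, then $w\ge\dim Z+G$.*

*Proof.* (i) Clearly $d_j\le e$ for all $j$. Suppose that $d_j=d_{j+1}$ for some $j\le m$. The fixed space of contrasts in Lemma 1 has codimension $d_j$ and annihilates $N_m\subseteq N_j$ almost surely. It therefore annihilates $Z$, and so $d_j=e$. Consequently,

$$
d_j\ge\min(e,\ d_{j+1}+1),\qquad 1\le j\le m .
$$

Since $e\le m$, it follows that

$$
\dim Z=\nu_m+\sum_{j=1}^m d_j\ge\nu_m+\sum_{i=0}^{m-1}\min(e,r+i)=\nu_m+me-\binom{e-r+1}2 .
$$

Finally, $\nu_m\ge1$ and $r\ge\min(e,2)$, so the right side is at least $1+me-\binom{e-1}2=eG-\binom e2$.

(ii) Given $N_m$, let $z_0$ be a standard normal vector in $N_m$. We first note that

$$
\Pr(z_0\in Z')=0\quad\text{for every fixed subspace }Z'\subsetneq Z. \tag{6}
$$

Indeed, $\dim(N_m\cap Z')$ is almost surely constant, and it is less than $\nu_m$ by the minimality of $Z$.

For $z,z'\in Z$, let $\phi(z,z')$ be the linear functional $c\mapsto z^\top D_cz'$ on $\mathcal H$. Because each $D_c$ is symmetric, $\phi(z,z')=\phi(z',z)$. All functionals in $\phi(z_0,Z)$ vanish on $\mathcal E(N_m)$, so Lemma 1 gives $\dim\phi(z_0,Z)\le r$.

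Let $z_1,\dots,z_{r+1}$ be independent copies of $z_0$, each generated from its own normal vectors. For each $i$, the space $\phi(z_i,Z)$ is almost surely spanned by the functionals $\phi(z_i,z_j)$ for any $r$ indices $j\ne i$. This follows from (6): as long as the span is incomplete, the next copy enlarges it. Define

$$
F=\mathrm{span}\{\phi(z_i,z_j):1\le i<j\le r+1\},\qquad \dim F\le\binom{r+1}2 .
$$

By symmetry of $\phi$, we have $\phi(z_i,Z)\subseteq F$ for $1\le i\le r+1$. In particular, each $\phi(z_0,z_i)$ lies in $F$, and hence $\phi(z_0,Z)\subseteq F$. Conditionally on $z_1,\dots,z_{r+1}$, the subspace $\{z\in Z:\phi(z,Z)\subseteq F\}$ therefore contains $z_0$ almost surely. By (6), it is all of $Z$.

The contrasts on which $F$ vanishes form a space of codimension less than $e$. One of them, say $c$, must satisfy $D_cZ\ne0$, and by construction $D_cZ\perp Z$. Fix this $c$. By (6), $D_cz_0$ is almost surely a nonzero vector of $D_cZ$, and it is orthogonal to $\gamma_1,\dots,\gamma_m$. A fixed space of dimension at most $m$ almost surely contains no such vector. Thus $\dim D_cZ\ge G$. Since $Z$ and $D_cZ$ are orthogonal subspaces of $\mathcal W$, the result follows. ∎

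### A.3 Proof of Theorem 1

(a) By Proposition 2.1, it suffices to show that $\nu_m\ge1$ forces $\rho$ to reach the stated threshold. Equations (2) and (5) give

$$
\rho\ge G-(e-1)/2\ge G/2+1 .
$$

Now let $m\ge7$, and note that $\rho_G=(m+5)/2-1/m$. There are three cases.

*Case $e\le m-2$.* The preceding bound gives $\rho\ge(m+5)/2$.

*Case $e=m-1$.* If $r\ge3$, then (5) gives

$$
\dim Z\ge\frac{m^2+5m-10}2\ge\frac{(m-1)(m+5)}2,
$$

so $\rho\ge(m+5)/2$. If $r\le2$, then Lemma 2(ii) applies, and

$$
w\ge(m-1)G-\binom{m-1}2+G=\frac{m^2+5m-2}2=m\rho_G .
$$

Hence $\rho\ge w/m\ge\rho_G$.

*Case $e=m$.* If $r\ge4$, then (5) gives $w\ge(m^2+7m-10)/2$. If $r\le3$, then $e>6$, and Lemma 2(ii) gives $w\ge mG-\binom m2+G=(m^2+5m+2)/2$. Since $m\ge7$, in either event

$$
w\ge m(m+5)/2+1, \tag{7}
$$

and so $\rho>\rho_G$.

(b) Assume $\rho\le m$ and $\nu_m>\binom{b+1}2$. We first show that the increments $d_j$ with $j>m$ decrease strictly until they reach zero. Suppose instead that $d_j=d_{j+1}=d>0$ for some $j>m$. Let $Z'$ be the subspace of $Z$ annihilated by the fixed space of contrasts in Lemma 1. Then $e(Z')\le d$, and $N_j\subseteq Z'$ almost surely. The sequence started from $Z'$ has the same $N_j$ and $N_{j+1}$, so its $(j+1)$th increment is $d$. Its increments are nonincreasing, so $\dim Z'\ge(j+1)d$. This contradicts $\rho\le m$.

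It follows that $\nu_m=\sum_{j>m}d_j\le\binom{d_{m+1}+1}2$, and hence $d_{m+1}\ge b+1$. Also $d_{m+1}<e$, since otherwise $\dim Z\ge(m+1)e$. Lemma 2 now gives $e\ge r\ge b+2$ and

$$
\dim Z\ge\binom{b+1}2+1+me-\binom{e-b-1}2=me-\binom e2+e(b+1)-b .
$$

Dividing by $e$ yields $\rho>m-(e-1)/2+b\ge G/2+b$, which proves (b).

(c) By (2), some subspace $Z'\subseteq\mathcal W$ has $\dim Z'>m\,e(Z')$. Membership in $N(\mathcal M)$ imposes at most $m\,e(Z')$ linear conditions on $Z'$, so $N(\mathcal M)\ne0$. Proposition 2.1 completes the proof. ∎

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Use Model 3. Let $U_0=\mathrm{span}(\xi_1,\dots,\xi_{G-2})$, and let $Q_0=U_0U$ be the span of all products. The matrices $D_c$ are exactly the matrices $B_f+a\Pi_U$ with $f\in U_0$ and $a\in\mathbb R$. Multiplication by $f\ne0$ is injective, so every nonzero $D_c$ has column space $U\oplus fU$. Thus $\mathcal W=U\oplus Q_0$, and

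$$
w=mq-\binom{G-2}2=m(\rho_G+b-1).
$$

Let $\mathcal E\subsetneq\mathcal H$ be nonzero, with codimension $j\le G-2$. The forms $f$ arising from $\mathcal E$ fill a subspace of $U_0$ of codimension at most $j$. After a change of variables in $U_0$, this subspace contains $\xi_{j+1},\dots,\xi_{G-2}$. Counting the monomials of $Q_0$ that involve none of these variables gives

$$
w-w(\mathcal E)\le\binom{j+1}2+j(b+1).
$$

The ratio in (1) is therefore at most $G/2+b+1/2\le w/m$. Hence $\rho=w/m=\rho_G+b-1$.

Let $\mathcal M_U$ be the projection of $\mathcal M$ onto $U$. For almost all means, $U/\mathcal M_U$ has dimension $b$ and is spanned by the image of $U_0$. Consider the map on $\mathcal W$ that discards the $U$-component and reduces the quadratic component modulo $\mathcal M_UU$. It maps $\mathcal W$ onto the quadratic forms in $b$ variables, and it annihilates every $D_c\mathcal M$. Therefore $\dim N(\mathcal M)\ge\binom{b+1}2$, and Proposition 2.1 applies. ∎

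*Proof of Theorem 3.* Suppose that $\nu_m\ge1$. Each orthogonal matrix $O$ in the definition of exchangeability preserves the law of $N_m$, so it preserves $Z$. Hence $\mathcal E(Z)$ is a proper subspace of $\mathcal H$ that is invariant under permutations. The permutation action on $\mathcal H$ is irreducible, so $\mathcal E(Z)=0$ and $e=m$. Inequality (7) now proves the first assertion.

Model 4 is exchangeable, as one sees by permuting the variables $\xi_g$. In this model $\mathcal W=U\oplus Q_1$, where $Q_1$ consists of the quadratic forms that vanish at $(1,\dots,1)$. Thus

$$
w=G+\binom{G+1}2-1=\frac{(G-1)(G+4)}2+1 .
$$

For almost all means, the forms in $\mathcal M_U$ have a common zero that is not a multiple of $(1,\dots,1)$. Evaluating the quadratic component at this point annihilates every $D_c\mathcal M$ but not $Q_1$. Hence $N(\mathcal M)\ne0$, and Proposition 2.1 applies. ∎

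### A.5 Proof of Theorem 4

We use two known results. First, Theorem 1.1 of Devroye et al. (2018) and Pinsker's inequality give

$$
\mathrm{TV}\{\mathcal N(a,S),\mathcal N(a',S')\}\le\tfrac32\|S^{-1/2}S'S^{-1/2}-I\|_F+\tfrac12\|S^{-1/2}(a-a')\|_2 . \tag{8}
$$

Second, let $\Xi_j$ be independent centered symmetric matrices with $\Xi_j\preceq I$ and $\sum_jE\,\Xi_j^2\preceq V$, and put $v=\|V\|_2$. Theorem 7.7.1 of Tropp (2015) states that, for $u\ge\sqrt v+1/3$,

$$
\Pr\Big\{\lambda_{\max}\Big(\sum_j\Xi_j\Big)\ge u\Big\}\le\frac{4\,\mathrm{tr}(V)}{v}\exp\Big(\frac{-u^2/2}{v+u/3}\Big). \tag{9}
$$

*Step 1: the subspace.* We may take $\mathcal M=\mathrm{span}(\gamma_1,\dots,\gamma_m)$. Define

$$
T(x)=(K+tI)^{-1/2}[\Delta_1x,\dots,\Delta_Gx]=\sum_{a=1}^px_aT_a,\qquad J=K(K+tI)^{-1}.
$$

Then $\sum_aT_aT_a^\top=J\preceq I$, $\sum_aT_a^\top T_a=H_t$ and $\mathrm{tr}(J)=w_t$. Let $\Xi_j=J-T(\gamma_j)T(\gamma_j)^\top$. The formula for normal fourth moments gives

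$$
E\,\Xi_j^2=\sum_{a,a'}T_aT_{a'}^\top T_{a'}T_a^\top+\sum_{a,a'}T_aT_{a'}^\top T_aT_{a'}^\top\preceq2\rho_tJ .
$$

Here the first sum equals $\sum_aT_aH_tT_a^\top$. By the Cauchy–Schwarz inequality, the quadratic form of the second sum is at most that of the first.

We claim that $\sum_{j\le m}\Xi_j\preceq(m/2)I$ with the stated probability. This always holds if $\|J\|_2\le1/2$. Otherwise $w_t>1/2$, and the claim is vacuous unless $m>16\rho_t+2$. In that case (9) applies with $V=2m\rho_tJ$ and $u=m/2$, and proves the claim.

On this event, the matrix $S=m^{-1}\sum_{j,g}\Delta_g\gamma_j\gamma_j^\top\Delta_g$ satisfies $S+tI\succeq(K+tI)/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Since $\mathrm{col}(S)\subseteq\mathcal V$,

$$
I-\Pi\preceq t(S+tI)^{-1}\preceq2t(K+tI)^{-1},\qquad\text{so}\qquad \mathrm{tr}\{(I-\Pi)K\}\le2tw_t .
$$

*Step 2: the risk.* Put $\widetilde P_g=\bar P+\Pi(P_g-\bar P)\Pi$ and $\delta_g=\sigma^2\|P_g-\widetilde P_g\|_F$. Then

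$$
\sum_g\pi_g\delta_g^2\le2\sigma^4\,\mathrm{tr}\{(I-\Pi)K\}\le4\sigma^4tw_t .
$$

If $\delta_g<1$, then $\widetilde P_g\succ0$. If $\delta_g\ge1$, redefine $\widetilde P_g=\bar P$. By (8), in both cases $\mathcal N(\mu_g,\widetilde P_g^{-1})$ is within total variation distance $3\delta_g/2$ of group $g$.

The differences $\widetilde P_g-\widetilde P_1$ have column spaces in $\mathcal V$, and $\widetilde P_g\mathcal M\subseteq\mathcal V$. The gradient calculation in Section A.1 shows that the Bayes rule of the modified model depends only on $\Pi X$. The risk of any rule differs between the two models by at most $\frac32\sum_g\pi_g\delta_g$. Therefore $R(h_\Theta)-R^*\le3\sum_g\pi_g\delta_g\le6\sigma^2\sqrt{tw_t}$. ∎

### A.6 Proof of Theorem 5

Steps 1–3 follow standard arguments for sparse regression (Bickel et al., 2009). Note that $\eta\le\|\Theta\|_2\le C$, so $\epsilon$ is small when $c_0$ is small.

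*Step 1: concentration.* Let $M_g=\Sigma_g+\Gamma\Gamma^\top$, with sample version $\widehat M_g$. Fix unit vectors $u,v$, and let $y\ge1$ be at most a small multiple of $n$. By binomial and normal tail bounds, with probability at least $1-Ce^{-y}$, each of

$$
|n_g/n-\pi_g|,\qquad |u^\top(\bar X_g-\mu_g)|,\qquad |u^\top(\widehat\Sigma_g-\Sigma_g)v|
$$

is at most $C\sqrt{y/n}$. By (A2), the same holds for $\|u^\top(\widehat\Gamma-\Gamma)\|_2$ and $|u^\top(\widehat M_g-M_g)v|$.

Taking union bounds over supports and $1/4$-nets, we obtain an event of probability at least $1-Ce^{-L}$ with two properties. First, for every $k$ up to a small multiple of $n/L$, these quantities are at most $C\sqrt{kL/n}$ for all $k$-sparse unit vectors $u,v$. Second, the gradient of the smooth part of (3) at $\Theta$, whose $g$th block is

$$
(\widehat M_g-M_g)\Theta_g-(\widehat\Gamma-\Gamma),
$$

has all rows of norm at most $\alpha\lambda/2$, provided that $A_0$ is large. We work on this event.

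*Step 2: estimation error.* Let $E=\widehat\Omega-\Theta$, and let $S$ be the row support of $\Theta$. Write $\|\cdot\|_{2,1}$ for the sum of the row norms. The row penalty in (3) is a norm lying between $\alpha\|\cdot\|_2$ and $\|\cdot\|_2$. Comparing the objective at $\widehat\Omega$ and at $\Theta$ gives

$$
0\le\sum_g\mathrm{tr}(E_g^\top\widehat M_gE_g)\le3\lambda\|E_S\|_{2,1}-\alpha\lambda\|E_{S^c}\|_{2,1}.
$$

Hence $\|E\|_{2,1}\le4\alpha^{-1}\sqrt s\,\|E\|_F$. Split the rows of $E$ into blocks $E^{(i)}$ of size $s$, in decreasing order of norm. Then

$$
\sum_i\|E^{(i)}\|_F\le\|E\|_F+\|E\|_{2,1}/\sqrt s\le5\alpha^{-1}\|E\|_F . \tag{10}
$$

By Step 1, the quadratic form above is at least $(\kappa^{-1}-C\epsilon)\|E\|_F^2$. Thus $\|E\|_F\le6\kappa\lambda\sqrt s\le C\epsilon$.

*Step 3: size of the support.* At each nonzero row of $\widehat\Omega$, the optimality conditions force the gradient of the smooth part to have norm at least $\alpha\lambda$. The corresponding row of $[\widehat M_1E_1,\dots,\widehat M_GE_G]$ therefore has norm at least $\alpha\lambda/2$. Suppose that there are at least $k$ such rows, where $k\ge s$ and $kL/n$ is sufficiently small. Step 1 and (10) give

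$$
\sqrt k\,\alpha\lambda/2\le C\|E\|_F\le C\lambda\sqrt s,
$$

with $C$ independent of $k$. Thus $k\le C_1s$ for a constant $C_1$. For small $c_0$, the value $k=\lfloor C_1s\rfloor+1$ is admissible and gives a contradiction. Hence $\widehat\Omega$ has at most $C_1s$ nonzero rows.

*Step 4: the risk.* Write $R(V)$ for the smallest risk of a rule based on the projection onto a subspace $V$. Every vector in $\widehat{\mathcal V}=\mathrm{col}(\widehat\Omega)$ is $C_1s$-sparse. In an orthonormal basis of $\widehat{\mathcal V}$, the estimated means and covariance matrices are therefore within $C\epsilon$ of their population values.

In particular, the estimated covariance matrices are positive definite on $\widehat{\mathcal V}$. The pseudoinverse form of $\hat h$ is then the Bayes rule of the fitted model in this basis, because the pseudodeterminants differ from the determinants by a factor common to all groups. Since $\dim\widehat{\mathcal V}\le G(G-1)$, inequality (8) gives $R(\hat h)\le R(\widehat{\mathcal V})+C\epsilon$.

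Finally, let $B=\Theta\Lambda$ be an orthonormal basis of $\mathcal V$, with $\|\Lambda\|_2=1/\eta$, and put $B'=\widehat\Omega\Lambda$. Then $\|B'-B\|_F\le C\epsilon/\eta$. By (8), the laws of $B^\top(X-\mu_1)$ and $B'^\top(X-\mu_1)$ in each group are within total variation distance $C\epsilon/\eta$. Therefore

$$
R(\widehat{\mathcal V})\le R\{\mathrm{col}(B')\}\le R(h_\Theta)+C\epsilon/\eta .
$$

This proves the theorem, and Corollary 1 is immediate. ∎

### A.7 Proof of Proposition 4.1

For sufficiency, it is enough to find one list $x_1,\dots,x_m$ for which the vectors $D_cx_j$ span $\mathcal W$.

In Model 1, the Woodbury identity gives $P_g=\Sigma_0^{-1}-L_g$, where $L_g$ is symmetric with column space $\mathcal R_g=\Sigma_0^{-1}\mathrm{col}(F_g)$. These spaces are independent, so the map $x\mapsto(L_1x,\dots,L_Gx)$ is onto $\prod_g\mathcal R_g$. In particular, $\mathcal W=\bigoplus_g\mathcal R_g$.

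List bases of the $\mathcal R_g$ group by group, and assign the vectors cyclically to $m$ sets. Under the stated conditions, each set contains at most one vector from each group and omits at least one group. Choose $x_j$ so that $L_gx_j$ is the vector of group $g$ in set $j$, or zero if there is none. Contrasting each group with an omitted group then recovers every vector in set $j$.

For necessity, take $\mathcal E=\{c:c_g=0\}$ and $\mathcal E=0$ in (1). These give $\rho\ge k_g$ and $\rho\ge\sum_gk_g/m$, so Theorem 1(c) applies.

In Model 2, work in a common eigenbasis. Then $\mathcal W$ is spanned by the coordinates $i$ for which the functional $a_i:c\mapsto(D_c)_{ii}$ is nonzero. By (2), every set $I$ of these coordinates satisfies $|I|\le m\,\mathrm{rank}\{a_i:i\in I\}$. Edmonds (1965) proved that this condition is equivalent to the existence of a partition into $m$ sets $I_1,\dots,I_m$, each indexing linearly independent functionals. If $x_j$ is the indicator vector of $I_j$, the vectors $D_cx_j$ span the coordinates in $I_j$. Necessity again follows from Theorem 1(c). ∎
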